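# The MAMBA Regret Bound: A Short Proof for Posterior Sampling and a Counterexample for Fixed Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Krunz, Aykin, Sarkar, and Akgun state a Bayesian regret bound for adaptive Thompson sampling (ATS) when beam qualities follow reflected random walks. Their argument treats ATS as an exact posterior sampler. Under that hypothesis, we give a short proof of the bound for every initial distribution and every volatility, with a better dependence on the number of rates. ATS does not satisfy the hypothesis, however, and the theorem as printed is false: under the algorithm's own Dirichlet prior, every fixed forget factor below one gives linear regret on a static channel. We then recover the stated bound for ATS with forget and boost factors equal to one, assuming independent Dirichlet initial qualities of fixed prior strength that match its initialization.

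**Index Terms**—Beam tracking, Thompson sampling, restless bandits, Bayesian regret.

## I. INTRODUCTION

A millimeter-wave base station must keep choosing among $D$ beams whose qualities drift. The MAMBA framework [1], [2] treats this task as a bandit problem with $M$ possible rates and addresses it with ATS. Theorem 4 of [1] asserts that, for horizon $T$ and volatility $\sigma$, the Bayesian regret of ATS satisfies

$$
\mathrm{BR}(T)=\mathcal O\Big(M\sqrt{DT\log T}+M\min\big\{T,\ \sigma T\sqrt{8T\log T}\big\}\Big). \tag{1}
$$

The derivation in [1] rests on *probability matching*: given the history, the selected beam and the optimal beam have the same distribution. Exact posterior sampling has this property, but the discounted beliefs of ATS are not posteriors. We show that (1) fails for ATS with a fixed forget factor, so the printed theorem cannot be proved as it stands. We keep the bound at full strength and correct the description of the policy.

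Our contributions are the following:

- We prove (1) for every probability-matching policy and every initial distribution. The two factors $M$ improve to $1$ and $\sqrt M$ (Theorem 2). The proof uses one short lemma and the Azuma–Hoeffding inequality.
- For ATS with a fixed forget factor below one, a fixed boost factor, and its own Dirichlet prior, we show that (1) fails whenever $\sigma\sqrt{T\log T}\to0$ (Theorem 3). For fixed $D$ and $M$, this is the entire regime in which (1) is sublinear.
- For the same prior, with fixed strength, we prove (1) at every volatility when both factors equal one (Theorem 5). This takes a longer argument, because probability matching is unavailable.

## II. RELATED WORK

In [3], Russo and Van Roy analyzed stationary posterior sampling by transferring history-dependent quantities from the optimal arm to the selected arm. Both [1] and Theorem 2 use their idea. At $\sigma=0$ our proof is essentially theirs, and we claim no simplification in that case. The random-walk model comes from Slivkins and Upfal [4]. Splitting an estimation error into noise and drift is also standard in this setting.

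The only earlier argument for (1) that we know is that of the MAMBA papers. In [1], it uses three lemmas, a discounted estimator, and confidence bounds for each of the $M$ rates. We use one ordinary sample mean per beam. The change also removes an error: the estimator in Lemma 2 of [1] divides a bounded discounted sum by the number of selections, so it tends to zero. We control the drift with the hyperbolic-cosine method for vector martingales [5], which accommodates reflection directly.

Min and Russo [6] bounded the regret of nonstationary posterior sampling through the entropy rate of the optimal arm. Discounted Thompson sampling was studied in [7]. The authors of [8] showed by examples that such variants can over-explore in nearly stationary environments, and Theorem 3 quantifies this effect for ATS. In [9], the cost of a misspecified prior was bounded by $2T^2$ times a total-variation distance. That distance equals one between static and drifting paths, so Theorem 5 instead uses a coupling based on Efron's monotonicity theorem [10].

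## III. SYSTEM MODEL

### A. Beams and Regret

Let $D,M,T\ge2$ and $L=\log(DT)>1$. We normalize the rates so that $0=v_0\le\dots\le v_{M-1}=1$. In slot $t$, beam $i$ has a vector $\theta_{i,t}$ in the probability simplex $\mathcal S\subset\mathbb R^M$, and its mean rate is $\mu_{i,t}=\theta_{i,t}\cdot v$. An *instance* is the collection of all these vectors.

The policy selects a beam $a_t$ using fresh randomness and the history $H_t$ of earlier selections and observations. It observes an index $m_t\sim\theta_{a_t,t}$, whose rate is $X_t=v_{m_t}$. Let $a_t^*$ maximize $\mu_{i,t}$, with ties broken by a fixed rule. Then

$$
\mathrm{BR}(T)=\sum_{t=1}^T\mathbb E\big[\mu_{a_t^*,t}-\mu_{a_t,t}\big].
$$

Each beam follows a reflected random walk. The steps $\xi_{i,t}$ are independent of one another and of the initial vectors. Each has a uniform direction parallel to $\mathcal S$ and an independent length uniform on $[0,\sigma]$. If $\theta_{i,t}+\xi_{i,t}\in\mathcal S$, this point is $\theta_{i,t+1}$. Otherwise, the step is mirrored at each facet it crosses. Mirroring an endpoint to the inner side of a facet cannot increase its Euclidean distance from a point of $\mathcal S$. Hence

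$$
|\theta_{i,t+1}-z|\le|\theta_{i,t}+\xi_{i,t}-z|\qquad\text{for all }z\in\mathcal S. \tag{2}
$$

### B. Policies

A policy is *probability matching* if $\Pr(a_t=i\mid H_t)=\Pr(a_t^*=i\mid H_t)$ for all $i$ and $t$.

ATS draws independent vectors $s_{i,t}\sim\mathrm{Dir}(\alpha_{i,t})$ and selects the beam with the largest $Y_{i,t}=s_{i,t}\cdot v$. With forget factor $\gamma_1$, boost factor $\gamma_2$, and unit vectors $e_m$, its update is

$$
\alpha_{i,t+1}=\begin{cases}
\gamma_1\alpha_{i,t}+\gamma_2e_{m_t}, & i=a_t,\\
\gamma_1\alpha_{i,t}, & i\ne a_t\text{ and }\max_m\gamma_1\alpha_{i,t}^{(m)}>1,\\
\mathbf 1, & \text{otherwise.}
\end{cases}
$$

One entry of $\alpha_{i,1}$ equals the prior strength $P\ge1$, and the others equal $1$. We call the prior *matched* if the vectors $\theta_{i,1}\sim\mathrm{Dir}(\alpha_{i,1})$ are independent.

## IV. REGRET ANALYSIS UNDER PROBABILITY MATCHING

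We use the following form of the Azuma–Hoeffding inequality [11]. Suppose that, given the past, the $k$th increment of a martingale lies in an interval of deterministic length $\ell_k$. Then the sum of the increments exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_k\ell_k^2)$.

Define $\Delta=\sqrt M\max_{i,\,t\le T}|\theta_{i,t}-\theta_{i,1}|$. Differences of points of $\mathcal S$ are orthogonal to $\mathbf 1$, and $|v-\frac12\mathbf 1|\le\frac12\sqrt M$. Therefore $|\mu_{i,s}-\mu_{i,t}|\le\Delta$ for all $s,t\le T$.

*Lemma 1:* $\mathbb E\Delta\le\sigma\sqrt{3MTL}$.

*Proof:* Let $\lambda>0$. The function $u\mapsto\cosh(\lambda\sqrt u)$ is convex, as its power series shows. Replacing $\pm2x\cdot\xi$ by $\pm2|x||\xi|$ in $|x\pm\xi|^2$ therefore gives

$$
\tfrac12\cosh(\lambda|x+\xi|)+\tfrac12\cosh(\lambda|x-\xi|)\le\cosh(\lambda|x|)\cosh(\lambda|\xi|).
$$

By (2) and the symmetry of the steps, $\mathbb E\cosh(\lambda|\theta_{i,t}-\theta_{i,1}|)$ grows by a factor of at most $\cosh(\lambda\sigma)\le e^{\lambda^2\sigma^2/2}$ per slot. Bounding the maximum by a sum and using Jensen's inequality, we obtain

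$$
\exp\big(\lambda\,\mathbb E\Delta/\sqrt M\big)\le2DT\,e^{T\lambda^2\sigma^2/2}.
$$

Optimizing over $\lambda$ gives $\mathbb E\Delta\le\sigma\sqrt{2MT\log(2DT)}$, and $2\log(2DT)\le3L$. ■

*Theorem 2:* For any distribution of the initial vectors and any $\sigma\ge0$, a probability-matching policy satisfies

$$
\mathrm{BR}(T)\le4\sqrt{DTL}+2\sigma T\sqrt{3MTL}+2.
$$

*Proof:* Suppose beam $i$ is selected $n_{i,t}$ times before slot $t$. Let $\hat\mu_{i,t}$ be its average observed rate (zero if $n_{i,t}=0$), and put $w_{i,t}=\sqrt{L/\max\{n_{i,t},1\}}$.

Given the instance, the errors $X_t-\mu_{i,t}$ at successive selections of beam $i$, padded with zeros, are martingale differences in intervals of length one. The first $n$ of them sum to more than $\sqrt{nL}$ in absolute value with probability at most $2e^{-2L}$. Let $B$ be the event that this happens for some $i$ and some $n\le T$. Then $\Pr(B)\le2DTe^{-2L}\le1/T$, and

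$$
|\mu_{i,t}-\hat\mu_{i,t}|\le w_{i,t}+\Delta+\mathbb 1_B\qquad\text{for all }i,t. \tag{3}
$$

Grouping the slots by beam and applying Cauchy–Schwarz gives

$$
\sum_{t=1}^Tw_{a_t,t}\le\sum_{i=1}^D2\sqrt{Ln_{i,T+1}}\le2\sqrt{DTL}. \tag{4}
$$

Both (3) and (4) hold for every policy. Since $H_t$ determines $\hat\mu_{i,t}$ and $w_{i,t}$, probability matching gives each of them the same expectation at $i=a_t^*$ as at $i=a_t$. By (3),

$$
\mathbb E[\mu_{a_t^*,t}-\mu_{a_t,t}]
=\mathbb E[\mu_{a_t^*,t}-\hat\mu_{a_t^*,t}]+\mathbb E[\hat\mu_{a_t,t}-\mu_{a_t,t}]
\le2\,\mathbb E[w_{a_t,t}+\Delta+\mathbb 1_B].
$$

Sum over $t$ and apply (4) and Lemma 1. ■

Theorem 2 implies (1). If $D\le T$, then $L\le2\log T$, and the trivial bound $\mathrm{BR}(T)\le T$ supplies the minimum. If $D>T$, the trivial bound alone suffices.

## V. REGRET ANALYSIS OF ATS

### A. A Fixed Forget Factor

*Theorem 3:* Fix $D$, $M$, $v$, $P$, $\gamma_1\in(0,1)$, and $\gamma_2>0$, and let the prior be matched. There is a constant $c>0$ such that ATS has $\mathrm{BR}(T)\ge cT$ whenever $T\ge1/c$ and $\sigma\sqrt{T\log T}\le c$.

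*Proof:* By induction, no entry of any $\alpha_{i,t}$ exceeds $Q=\max\{P,\gamma_2/(1-\gamma_1)\}$. Choose an integer $K\ge1$ with $\gamma_1^KQ\le1$. A beam that has been idle for $K$ slots then has parameter $\mathbf 1$.

Suppose beam $j$ is selected $K$ times in a row and the last observed index is $0$. Put $\kappa=\gamma_2/(MQ)$. In the next slot, $1-Y_j\in[0,1]$ has conditional mean at least $\kappa$, so $Y_j\le1-\kappa/2$ with probability at least $\kappa/2$. Independently, any other beam $i$ has $Y_i\ge s_i^{(M-1)}>1-\kappa/2$ with probability $(\kappa/2)^{M-1}$. Thus ATS leaves beam $j$ with probability at least $(\kappa/2)^M$.

Choose $\delta>0$ so that, with probability at least $3/4$, the initially best beam $j$ leads all others by at least $3\delta$ and has $\theta_{j,1}^{(0)}\ge2\delta$. For small $c$, Lemma 1 and Markov's inequality give $\Pr(\Delta>\delta)\le1/4$. So with probability at least $1/2$, beam $j$ leads by at least $\delta$ and has $\theta_{j,t}^{(0)}\ge\delta$ throughout.

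On every such instance, each block of $K+1$ slots contains a selection other than $j$ with probability at least $\delta(\kappa/2)^M$. Hence

$$
\mathrm{BR}(T)\ge\tfrac12\,\delta^2(\kappa/2)^M\big\lfloor T/(K+1)\big\rfloor .
$$

Decreasing $c$ if necessary completes the proof. ■

At $\sigma=0$, (1) would give $\mathcal O(\sqrt{T\log T})$, which Theorem 3 contradicts. The experimental findings of [1] are unaffected.

### B. No Forgetting or Boosting

With $\gamma_1=\gamma_2=1$, ATS is Algorithm 1 of [1]. Its Dirichlet beliefs ignore the drift. The next lemma bounds the resulting error, however many observations have been made.

*Lemma 4:* Let $\varepsilon_m\ge0$ and $\varepsilon=\sum_m\varepsilon_m<1$. Consider finite products

$$
f_m(u)=\mathbb 1\{u>\varepsilon_m\}\prod_k(u+d_{m,k})^{p_{m,k}},\qquad |d_{m,k}|\le\varepsilon_m,\quad p_{m,k}\ge0.
$$

Let $\theta$ have density proportional to $\prod_mf_m(\theta^{(m)})$ on $\mathcal S$. Let $s\sim\mathrm{Dir}(\beta)$, where $\beta_m=1+\sum_kp_{m,k}$. Then $\theta$ and $s$ can be coupled so that $|\theta\cdot v-s\cdot v|\le\varepsilon$.

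*Proof:* We use three standard facts (see [12] for log-concavity):

- Convolution preserves log-concavity.
- If $h$ is log-concave and $z<z'$, then $h(z'-u)/h(z-u)$ is nondecreasing in $u$.
- A nondecreasing density ratio, with values in $[0,\infty]$, implies stochastic ordering.

First we recall Efron's coupling [10]. Let $x$ have density proportional to $\prod_j\phi_j(x_j)$ on $\{\sum_jx_j=z\}$, with each $\phi_j$ log-concave. When $z$ increases, the laws can be coupled so that no coordinate decreases. To see this, let $\psi$ be the convolution of $\phi_2,\phi_3,\dots$. The variables $x_1$ and $z-x_1$ have densities proportional to $\phi_1(u)\psi(z-u)$ and $\psi(u)\phi_1(z-u)$. Both increase stochastically with $z$, so neither decreases when $x_1$ is coupled by quantiles. Induction handles the remaining coordinates.

Now replace $f_m$ by $g_m(u)=\mathbb 1\{u>0\}u^{\beta_m-1}$, one index at a time. Let $h$ be the convolution of the other current factors. Before and after the replacement, coordinate $m$ is a variable $U$ or $U'$ with density proportional to $f_m(u)h(1-u)$ or $g_m(u)h(1-u)$, respectively. Up to constants, the density ratios of $U'+\varepsilon_m$ to $U$ and of $U$ to $U'-\varepsilon_m$ are

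$$
\frac{g_m(u-\varepsilon_m)}{f_m(u)}\cdot\frac{h(1+\varepsilon_m-u)}{h(1-u)}
\qquad\text{and}\qquad
\frac{f_m(u)}{g_m(u+\varepsilon_m)}\cdot\frac{h(1-u)}{h(1-\varepsilon_m-u)}.
$$

All four fractions are nondecreasing, because $|d_{m,k}|\le\varepsilon_m$ and $h$ is log-concave. Coupling by quantiles thus gives $|U-U'|\le\varepsilon_m$.

Couple the other coordinates, whose sums are $1-U$ and $1-U'$, by Efron's coupling. The replacement then transfers mass at most $\varepsilon_m$ between coordinate $m$ and the rest, so it changes the mean rate by at most $\varepsilon_m$. Composing the $M$ couplings proves the lemma. ■

*Theorem 5:* Let $\gamma_1=\gamma_2=1$ and let the prior be matched. For every $\sigma\ge0$, ATS satisfies

$$
\mathrm{BR}(T)\le6\sqrt{PMDTL}+14PM\sigma T\sqrt{TL}+2.
$$

In particular, (1) holds for every fixed $P$.

*Proof:* Write $A=M+P-1\le PM$, $\mu^*=\max_i\mu_{i,1}$, and $x\vee y=\max\{x,y\}$. Set $b=\frac1A\sum_mv_m-\sqrt{L/A}$. We compare $b\vee Y_{a_t,t}$ first with $\mu_{a_t,t}$ and then with $\mu^*$.

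*Step 1: Concentration.* If $s\sim\mathrm{Dir}(\beta)$ and $N=\sum_m\beta_m$, then for either sign and $x>0$,

$$
\Pr\big(\pm(s\cdot v-\mathbb E[s\cdot v])>x\big)\le e^{-2Nx^2}. \tag{5}
$$

Indeed, as in [13], draw indices successively from $s$. The posterior means of $s\cdot v$ form a martingale that converges to $s\cdot v$. Its $k$th increment lies in an interval of length $1/(N+k)$, and $\sum_{k\ge1}(N+k)^{-2}\le1/N$.

Each $\mathbb E\mu_{i,1}-b$ lies between $\sqrt{L/A}$ and $\sqrt{L/A}+P/A$. A union bound in (5), followed by integration of the upper tail, gives

$$
\Pr\big(\min_i\mu_{i,1}<b\big)\le De^{-2L},\qquad
\mathbb E(\mu^*-b)^+\le\frac PA+3\sqrt{\frac LA}\le4\sqrt{\frac{PL}A}. \tag{6}
$$

Next, $\mathbb E[Y_{i,t}\mid H_t]\le\hat\mu_{i,t}+A/(A+n_{i,t})\le\hat\mu_{i,t}+\sqrt A\,w_{i,t}$. By (5), with probability at least $1-De^{-2L}$, every beam has $Y_{i,t}\le\hat\mu_{i,t}+(\sqrt A+1)w_{i,t}$. Combining this with (3), (6), and $b\vee Y_{a_t,t}\le1$ yields

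$$
\mathbb E\big[(b\vee Y_{a_t,t})-\mu_{a_t,t}\big]\le3\sqrt A\,\mathbb Ew_{a_t,t}+\mathbb E\Delta+2/T. \tag{7}
$$

*Step 2: Beams that avoid the boundary.* Define

$$
d_{i,t}=\sum_{\tau<t}\xi_{i,\tau},\qquad
\varepsilon_{i,m}=\max_{t\le T}|d_{i,t}^{(m)}|,\qquad
\varepsilon_i=\sum_m\varepsilon_{i,m}.
$$

By symmetry, each coordinate of a step has variance at most $\sigma^2/M$. Doob's inequality, $\mathbb E\max_{t\le T}Z_t^2\le4\mathbb EZ_T^2$ for a martingale $Z$, gives $\mathbb E\varepsilon_i\le\eta:=2\sigma\sqrt{MT}$.

Let $J$ be the set of beams with $\theta_{i,1}^{(m)}>\varepsilon_{i,m}$ for all $m$. These beams are never reflected, so $\theta_{i,t}=\theta_{i,1}+d_{i,t}$ for $i\in J$. Every initial coordinate stochastically dominates $\mathrm{Beta}(1,A-1)$, whose distribution function at $x\ge0$ is at most $Ax$. Hence $\Pr(i\notin J)\le A\eta$.

*Step 3: Comparison with the best beam.* Condition on all the steps, on $J$, and on $H_t$. The selection probabilities depend only on the history, so the likelihood factors over the beams and the initial vectors remain independent.

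For $i\in J$, observing index $m$ on beam $i$ in slot $\tau$ contributes the factor $\theta_{i,1}^{(m)}+d_{i,\tau}^{(m)}$. The prior contributes unshifted powers of the coordinates. Thus Lemma 4 applies with $\beta=\alpha_{i,t}$ and couples $\mu_{i,1}$ with $Y_{i,t}$ to within $\varepsilon_i$, independently over $i\in J$. Using this at slot $t$, and then at slot $1$, gives

$$
\mathbb E[b\vee Y_{a_t,t}]
\ge\mathbb E\Big[b\vee\max_{i\in J}(\mu_{i,1}-\varepsilon_i)\Big]
\ge\mathbb E\Big[b\vee\max_{i\in J}(Y_{i,1}-2\varepsilon_i)\Big],
$$

where an empty maximum is $-\infty$. The last integrand is at least

$$
Y_{a_1,1}-2\varepsilon_{a_1}-\mathbb 1\{a_1\notin J\}\,(Y_{a_1,1}-b)^+.
$$

The samples of slot $1$ are independent of the steps and of $J$, and their maximum $Y_{a_1,1}$ has the law of $\mu^*$. By Step 2 and (6),

$$
\mathbb E[b\vee Y_{a_t,t}]\ge\mathbb E\mu^*-2\eta-4\eta\sqrt{APL}. \tag{8}
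$$

Finally, $\mu_{a_t^*,t}\le\mu^*+\Delta$. Combining (7) and (8), summing over $t$, and using (4), we obtain

$$
\mathrm{BR}(T)\le6\sqrt{ADTL}+2+T\big(2\,\mathbb E\Delta+2\eta+4\eta\sqrt{APL}\big).
$$

By Lemma 1 and $M\ge2$, the three terms in parentheses are at most $3$, $3$, and $8$ times $PM\sigma\sqrt{TL}$, respectively. ■

## VI. CONCLUSIONS

Under probability matching, the MAMBA bound follows from one sample mean per beam and one estimate of the drift. For ATS with a matched prior of fixed strength, the bound fails at every fixed forget factor below one, and it holds when the forget and boost factors equal one.

**Future Directions:** The bound (1) becomes linear once $\sigma$ reaches order $1/\sqrt{T\log T}$, so it cannot show a benefit from forgetting under faster drift. We have not determined what ATS achieves in that regime when $\gamma_1$ is tuned to $\sigma$.
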